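# SMOOTHING-SAMC ON ARBITRARILY FINE PARTITIONS: EXACT RATES AND MINIMAX OPTIMALITY

Claude

*Autonomous unpublished manuscript*

Smoothing stochastic approximation Monte Carlo (SSAMC) was introduced by Liang [*Ann. Statist.* **37** (2009) 2626–2654] so that neighboring subregions could share information. On a fixed partition the smoothing switches itself off after finitely many iterations, so the existing theory cannot say what it achieves. We ask how accurate SSAMC is when the partition is arbitrarily fine. With gain $T/t$ and bandwidth $t^{-b}$, the largest error in the log-weights is, up to a logarithm, $O(t^{-\min\{T,\,bs,\,(1-bd)/2\}})$. Here $s$ is the Hölder smoothness of the weights and $d$ is the dimension of the partition. The bound holds for Metropolis–Hastings sampling, uniformly in the number of subregions and in the continuum limit, and its exponent cannot be improved. The order of the kernel does not appear in it. As a result, SSAMC with any smooth nonnegative window attains the rate $(\log t/t)^{s/(2s+d)}$ for every $s>0$. No algorithm using the same number of energy evaluations has a better worst-case rate.

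*AMS subject classifications.* 60J22, 65C05, 62G20, 62L20.

*Key words and phrases.* Density of states, kernel smoothing, Markov chain Monte Carlo, minimax rate, stochastic approximation Monte Carlo.

**1. Introduction.** Let $f(x)\propto\psi(x)$ be a density on a space $\mathcal X$, and divide $\mathcal X$ into subregions $E_i$ according to a function $\lambda(x)$, such as the energy or a model index. The Wang–Landau algorithm [Wang and Landau (2001)] and stochastic approximation Monte Carlo (SAMC) [Liang, Liu and Carroll (2007)] learn the weights $\int_{E_i}\psi(x)\,dx$ by penalizing each subregion when it is visited. Since these weights often vary smoothly with $i$, Liang (2009) proposed to spread the penalty with a Nadaraya–Watson smoother of shrinking bandwidth. He proved that the resulting algorithm, SSAMC, converges on any fixed partition. Liang (2007) gave a close relative for marginal density estimation.

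That proof treats smoothing as a vanishing perturbation. Indeed, once the window is narrower than a subregion, the smoother is the identity. With the main settings of Liang (2009), this happens by iteration 942 of $5\times10^5$ in the mixture example, and by iteration 45 of $10^5$ in the change-point example. Limit theorems for a fixed partition, including the central limit theorems of Song, Wu and Liang (2014) and Fort et al. (2015), therefore cannot detect the smoothness of the weights.

This suggests a different question. *What accuracy does SSAMC guarantee after $t$ iterations, however fine the partition is?* Without smoothing there is no useful guarantee, because all unvisited subregions receive the same weight. With smoothing, one might expect the behavior of a nonnegative kernel estimator, whose bias is in general no smaller than the squared bandwidth. We show that SSAMC does much better. The feedback from the weights to the sampler removes the smoothing bias to every order.

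For a continuous $\lambda$, SSAMC resembles metadynamics [Laio and Parrinello (2002)] with shrinking hills, and the closest theory keeps the bandwidth fixed. Dama, Parrinello and Voth (2014) study the limiting differential equation for positive semidefinite hills. Badanin and Rogacheva (2026) prove its convergence for Gaussian hills on a circle and its failure on an interval. Zhang et al. (2017) analyze the error of multiple-bin updates. Benaïm and Bréhier (2019) prove that an adaptive biasing scheme converges to a mollified free energy, and Lelièvre, Lin and Monmarché (2025) obtain rates for a mean-field scheme.

Shrinking bandwidths are used in practice by Invernizzi and Parrinello (2020). They are analyzed by Delyon and Portier (2021) for adaptive importance sampling, with conditionally independent draws and the usual kernel bias. Reducing bias by smoothing residuals is an old idea [Jones, Linton and Nielsen (1995), Bühlmann and Yu (2003)], as is doing so at decreasing scales [Floater and Iske (1996)]. Zhang and Simon (2022) obtain minimax rates for stochastic gradient regression with independent data. To our knowledge, no minimax rate, and no rate uniform in the number of subregions, has been published for an algorithm of Wang–Landau type.

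Section 2 describes the algorithm and its error bound. Section 3 explains the bound through an example, Section 4 treats optimality, and Section 5 discusses limitations. Formal statements and proofs are in the Appendix.

**2. SSAMC on a fine partition.** Let $\lambda$ take values in $\Omega$, which is either the torus $\mathbb R^d/\mathbb Z^d$ or the cube $[0,1]^d$, with the maximum distance $|y-z|$. Suppose that the image of $\psi(x)\,dx$ under $\lambda$ has a density $\omega$, the density of states.

Divide $\Omega$ into $m^d$ cells of side $1/m$. Let $\Omega_m$ be the set of their centers and $[z]$ the center of the cell containing $z$. The subregions are $E_y=\{x:[\lambda(x)]=y\}$, and the quantities to be learned are

$$\theta^\star(y)=\log\Big(m^d\int_{E_y}\psi(x)\,dx\Big),\qquad y\in\Omega_m .$$

We allow $m=\infty$, in which case $\Omega_m=\Omega$, $[z]=z$ and $\theta^\star=\log\omega$. For a function $\theta$ on $\Omega_m$, put

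$$f_\theta(x)\propto\psi(x)e^{-\theta([\lambda(x)])},\qquad \operatorname{osc}(\theta)=\sup_{y,z\in\Omega_m}|\theta(y)-\theta(z)|.$$

The error of the estimate $\theta_t$ is $D_t=\operatorname{osc}(\theta_t-\theta^\star)$. It is the largest error in the logarithm of a ratio of two weights.

Let $W$ be any $C^\infty$ probability density on $\mathbb R^d$, supported in $[-1,1]^d$ for the torus and in $[0,1]^d$ for the cube. Define

$$W_h(y,z)=h^{-d}W\Big(\frac{z-y}{h}\Big)\ \ \text{(torus)},\qquad W_h(y,z)=h^{-d}W\Big(\frac{z-(1-h)y}{h}\Big)\ \ \text{(cube)}. \tag{1}$$

On the cube the window slides so as to stay inside $\Omega$; see Bertin, El Kolei and Klutchnikoff (2019) for a related device. The gain and bandwidth are

$$\gamma_t=T/t,\qquad h_t=at^{-b}\quad\text{or}\quad h_t=a(\log t/t)^b, \tag{2}$$

where $T>0$, $a>0$ and $0<b<1/d$. The Nadaraya–Watson weights are

$$w_t(y,z)=\frac{W_{h_t}(y,[z])}{\int_\Omega W_{h_t}(y,[z'])\,dz'} . \tag{3}$$

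If the denominator vanishes, we set $w_t(y,z)=m^dI([z]=y)$. These weights are normalized as densities, so the constant $T_0$ of Liang (2009) corresponds to $Tm^d$.

As in that paper, the estimates are kept in a compact set, up to additive constants. Compactness that is uniform in $m$ means equicontinuity, and a very weak modulus suffices. With $\ell(r)=1/\log(e/r)$ and a large constant $B$, let

$$\Theta=\{\theta:|\theta(y)-\theta(z)|\le B\,\ell(|y-z|)\text{ for all }y,z\in\Omega_m\}.$$

Start from $\theta_{t_0}=0$ and any state in $\mathcal X$, where $t_0\ge8$ satisfies $\gamma_{t_0},h_{t_0}\le1/2$. Iteration $t>t_0$ is as follows.

SSAMC ALGORITHM.

(a) (*Sampling*) Continue the chain for $\kappa$ steps with a transition kernel $P_{\theta_{t-1}}$ that preserves $f_{\theta_{t-1}}$. Call the new states $x_t^{(1)},\dots,x_t^{(\kappa)}$.

(b) (*Smoothing*) Compute $\widehat p_t(y)=\kappa^{-1}\sum_{j=1}^\kappa w_t(y,\lambda(x_t^{(j)}))$.

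(c) (*Weight updating*) Form the candidate $\theta_{t-1}+\gamma_t(\widehat p_t-1)$. If it lies in $\Theta$, take it as $\theta_t$. Otherwise *restart* by setting $\theta_t=0$.

Restarting is the usual stabilization of Chen (2002) and Andrieu, Moulines and Priouret (2005).

Suppose that $\log\omega$ has Hölder smoothness $s>0$ and that the sampler is uniformly ergodic. Theorem A.1 shows that, apart from one borderline value of $T$,

$$D_t\le C\bigg\{\Big(\frac{\tau}{t}\Big)^{T}+h_t^{\,s}+\Big(\frac{\log t}{t\,h_t^{d}}\Big)^{1/2}\bigg\}\qquad\text{for all }t\ge t_0. \tag{4}$$

The random time $\tau$ has moments of all orders, and neither $C$ nor the tail bound for $\tau$ depends on $m$. No restart occurs after $\tau$. If $t_0$ is large, then with high probability no restart occurs at all.

**3. An illustrative example.** Take the circle with $m=\infty$ and $h_t=at^{-b}$. The following heuristic explains (4) and is not used in the proofs. If we ignore the noise and linearize, the $j$th Fourier coefficient of the error is multiplied by

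$$\prod_{k\le t}\Big\{1-\frac Tk\,\widehat W(jh_k)\Big\}.$$

Factors with $|j|h_k\gg1$ have little effect. Those with $|j|h_k\asymp1$ carry a bounded total gain, so negative values of $\widehat W$ cost only a constant. The remaining factors are close to $1-T/k$. The product is thus of order $\min\{1,(|j|h_t)^{T/b}\}$, which is the residual left by a kernel of order $T/b$. The schedule sets the effective order, whatever the order of $W$.

The consequences of (4) itself are rigorous. Let $\log\omega$ be infinitely differentiable, and take $T=1/2$ and $b=0.01$. A single smoothing step with a symmetric window has bias of order $t^{-0.02}$, yet $D_t=O(t^{-0.495}\sqrt{\log t})$ almost surely. The exponent $b=1/2$, used in the computations of Liang (2009), gives only $t^{-1/4}\sqrt{\log t}$. For $d\ge2$ that exponent is inadmissible, since the height $\gamma_th_t^{-d}$ of a single update does not tend to zero.

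**4. Optimality.** Take any $T\ge1/2$ and $h_t=a(\log t/t)^{1/(2s+d)}$. For fixed $t_0$, (4) gives

$$\sup_{m\le\infty}E D_t\le C\Big(\frac{\log t}{t}\Big)^{s/(2s+d)}. \tag{5}$$

This is the sup-norm minimax rate of Stone (1982). A Monte Carlo algorithm, however, may choose where to evaluate $\psi$, so a lower bound must cover adaptive choices. Theorem A.2 does this. On sufficiently fine partitions, no randomized algorithm improves on (5) for a given number of energy evaluations. Its proof is a standard bump construction; compare Heinrich and Sindambiwe (1999).

All three terms in (4) are also needed. Theorem A.3 shows that, even with exact sampling from $f_\theta$, the exponent of the error for an individual nonconstant target is

$$\min\{T,\ bs^*,\ (1-bd)/2\},$$

where $s^*$ is the critical smoothness of $\log\omega$.

**5. Discussion.** Smoothing makes the accuracy guarantee of SAMC independent of the number of subregions. Suitably tuned, it gives the best possible rate at every smoothness, up to the boundary of $\Omega$. The window need not be symmetric or positive definite.

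The results have limits. The constants depend on $B$ and on the mixing of the sampler, so they say nothing about the time needed to cross high energy barriers. The optimal $b$ depends on $s$. We use the uniform desired sampling distribution. Finally, the proof needs a smooth window that stays inside $\Omega$. It does not cover the Epanechnikov or truncated Gaussian kernels, or windows cut off at the boundary.

## APPENDIX: THEORETICAL RESULTS

Section A.1 states the theorems. Section A.2 proves a contraction property of the smoother, and Section A.3 bounds the noise. Sections A.4–A.6 prove the theorems.

**A.1. Conditions and main theorems.**

*Condition on the weights.*

($A_1$) The function $\log\omega$ is the restriction of a function on $\mathbb R^d$, periodic in the case of the torus, whose Hölder $C^s$ norm is at most $L$. Also, $|\log\omega(y)-\log\omega(z)|\le(B-1)\ell(|y-z|)$ on $\Omega$, where $B>1$.

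The second requirement follows from the first when $B$ is large.

*Condition on the sampler.*

($A_2$) There are constants $l,\delta,L'$ such that, for all $\theta,\theta'\in\Theta$:

(i) $P_\theta^l(x,\cdot)\ge\delta\nu_\theta(\cdot)$ for all $x$ and some probability measure $\nu_\theta$;

(ii) $|P_{\theta'}-P_\theta|\le L'\operatorname{osc}(\theta'-\theta)\,(P_\theta+I)$, as an inequality between kernels.

Every Metropolis–Hastings sampler with a fixed proposal satisfies (ii), because its acceptance probabilities change by a factor of at most $e^{\operatorname{osc}(\theta'-\theta)}$. It satisfies (i), uniformly in $m$, if $\mathcal X$ is a convex body, $\psi$ is bounded away from $0$ and $\infty$, and the proposal density is bounded below on pairs of points within a fixed distance. The density of accepted moves then has the same lower bound, up to a constant. Exact sampling, $P_\theta(x,\cdot)=f_\theta$, also satisfies ($A_2$).

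Put

$$\varepsilon_t=\Big(\frac{\log t}{th_t^d}\Big)^{1/2},\qquad \rho_t=h_t^s+\varepsilon_t,\qquad\beta=\min\{bs,(1-bd)/2\}.$$

THEOREM A.1. *Assume ($A_1$), ($A_2$) and $T\neq\beta$. For each $q>0$ there is a constant $C$, depending only on $q,d,s,L,B,l,\delta,L',W,T,a,b,\kappa$, with the following property. For every $m\le\infty$, every $t_0$ and every initial state, there is a random time $\tau\ge t_0$ such that*

$$P(\tau>k)\le Ck^{-q}\qquad\text{for all }k\ge t_0,$$

*no restart occurs after $\tau$, and $D_t\le C\{(\tau/t)^T+\rho_t\}$ for all $t\ge t_0$.*

For the next theorem, let $\mathcal X=\Omega\times[0,1]$ and $\lambda(y,v)=y$. Let $\Psi$ be the class of measurable $\psi:\mathcal X\to[1/2,3/2]$ satisfying ($A_1$) with given $s$, $L>0$ and $B$. The uniform independence proposal satisfies ($A_2$) on all of $\Psi$, so (5) holds uniformly on $\Psi$.

THEOREM A.2. *There is $c>0$ such that the following holds for all large $N$ and all $m\ge c^{-1}(N/\log N)^{1/(2s+d)}$, including $m=\infty$. If a randomized algorithm computes $\widehat\theta$ from at most $N$ adaptively chosen evaluations of $\psi$, then*

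$$\sup_{\psi\in\Psi}E\operatorname{osc}(\widehat\theta-\theta^\star)\ge c(\log N/N)^{s/(2s+d)}.$$

THEOREM A.3. *Let $m=\infty$ and $P_\theta(x,\cdot)=f_\theta$. Suppose that $\omega$ is not constant and satisfies ($A_1$) for some $s$ and $L$. Let $s^*\le\infty$ be the supremum of such $s$, and put $\beta^*=\min\{bs^*,(1-bd)/2\}$. Then*

$$\limsup_{t\to\infty}\frac{\log D_t}{\log t}=-\min\{T,\beta^*\}.$$

*This holds almost surely if $T\ge\beta^*$. If $T<\beta^*$, it holds with probability tending to one as $t_0\to\infty$.*

Below, $C$ and $c$ denote positive constants with the dependence allowed in Theorem A.1. Both bandwidths in (2) satisfy

$$e^{-b/(t-1)}\le h_t/h_{t-1}\le e^{-b/(2t)}. \tag{6}$$

**A.2. A contraction property of the smoother.** Fix an integer $n>\max\{s,1+4T/b\}$ and put $R=4dT/b$. Define

$$K_tv(y)=\int W_{h_t}(y,z)v(z)\,dz,\qquad S_tv(y)=\int w_t(y,z)v([z])\,dz .$$

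Both operators preserve constants. The kernel $W_h(y,z)$ vanishes for $|y-z|>h$, and each derivative of it costs a factor $h^{-1}$. Replacing $z$ by $[z]$ therefore changes $\partial^\alpha_yW_h$ by $O(h^{-d-|\alpha|}/(mh))$.

It follows that there is a constant $M_0\ge1$ such that, when $mh_t\ge M_0$, the denominator in (3) is at least $1/2$ for all $y\in\Omega$, and

$$|\partial_y^\alpha\{w_t(y,z)-W_{h_t}(y,z)\}|\le \frac{C}{mh_t}\,h_t^{-d-|\alpha|}I(|y-z|\le2h_t),\qquad|\alpha|\le n+1. \tag{7}$$

Call such $t$ *fine* and the others *coarse*. All fine times precede all coarse times. At fine times, the algorithm defines $\theta_t$ as a smooth function on all of $\Omega$. At coarse times, $w_t\le m^d\le Ch_t^{-d}$ for $y\in\Omega_m$.

Let $|v|_0$ be the oscillation of $v$ over $\Omega$, and let $|v|_i=\max_{|\alpha|=i}\sup_\Omega|\partial^\alpha v|$ for $i\ge1$. Define

$$\|v\|_t=\sum_{i=0}^n(Rh_t)^i|v|_i\quad(t\text{ fine}),\qquad \|v\|_t=\operatorname{osc}(v)\quad(t\text{ coarse}).$$

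These seminorms decrease with $t$, dominate $\operatorname{osc}$, and vanish on constants. The kernel bounds give

$$\|S_tv\|_t\le C\operatorname{osc}(v),\qquad\|\widehat p_t\|_t\le Ch_t^{-d}. \tag{8}$$

No contraction at rate $\gamma_t$ can be expected in a fixed norm, since $S_t$ barely acts on rapid oscillations. In the moving seminorm, the shrinking bandwidth supplies what is missing.

LEMMA A.1. *There are $e_t\ge0$ with $\sum_te_t\le C$ such that*

$$\|(I-\gamma_tS_t)v\|_t\le e^{-\gamma_t+e_t}\|v\|_{t-1}.$$

PROOF. Let $t$ be fine, and write $h,\gamma,K$ for $h_t,\gamma_t,K_t$. By (1), $\partial^\alpha Kv=\varpi^{|\alpha|}K\partial^\alpha v$, where $\varpi=1$ on the torus and $\varpi=1-h$ on the cube. Hence

$$|v-Kv|_0\le2dh|v|_1,\qquad |v-Kv|_i\le dh|v|_{i+1}+nh|v|_i\quad(0<i<n),\qquad|Kv|_n\le|v|_n .$$

For derivatives of order less than $n$, write $I-\gamma K=(1-\gamma)I+\gamma(I-K)$. Note that $2d\gamma/R=b/(2t)$. By (6), $\|(I-\gamma K)v\|_t$ is bounded by a combination of the terms $(Rh_{t-1})^i|v|_i$ with coefficients

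$$1-\gamma\quad(i=0),\qquad\Big(1-\gamma+\frac b{2t}+nh\gamma\Big)e^{-bi/(2t)}\quad(0<i<n),$$

$$\Big(1+\gamma+\frac b{2t}\Big)e^{-bn/(2t)}\quad(i=n).$$

Since $b(n-1)/2\ge2T$, each coefficient is at most $e^{-\gamma+nh\gamma}$.

Next, (7) and the bound $|v([z])-v(z)|\le d|v|_1/m$ give $\|(S_t-K)v\|_t\le C(mh)^{-1}\|v\|_t$.

If $t$ is coarse and $mh_t\ge1$, use $\operatorname{osc}((I-\gamma S_t)v)\le(1+\gamma)\operatorname{osc}(v)$. If $mh_t<1$, then $S_t=I$ on $\Omega_m$. In all cases we may take

$$e_t=C\gamma_t\{h_t+(mh_t)^{-1}I(mh_t\ge1)\}.$$

The sum of these is bounded uniformly in $m$, because (6) gives $1/(th_t)\le C(1/h_t-1/h_{t-1})$. □

**A.3. A bound for the noise.** Let $p_\theta$ be the multiple of $e^{\theta^\star-\theta}$ that has average one over $\Omega_m$, and write $p_t=p_{\theta_t}$. The mean of $w_t(y,\lambda(x))$ under $f_\theta$ is $S_tp_\theta(y)$. Put $\xi_t=\widehat p_t-S_tp_{t-1}$.

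For $t_0\le u<t$, call $[u,t]$ a *stretch* if no restart occurs at iterations $u+1,\dots,t-1$. On a stretch define

$$\zeta_t=\frac Tt\sum_{k=u+1}^t\xi_k,\qquad\zeta_u=0 .$$

LEMMA A.2. *For each $q$ there is $C$ such that, for every $t$, with probability at least $1-Ct^{-q-1}$, every stretch $[u,t]$ satisfies $\|\zeta_t\|_t\le C\varepsilon_t$.*

We compare the adaptive chain with a fixed chain multiplicatively. A comparison in total variation would lose a factor $h_t^{-d}$ and would not reach all $b<1/d$.

PROOF. We may assume that $t$ is large. Fix $u$, and modify the algorithm so that, instead of its first restart after $u$, it freezes the weights forever. This does not alter $\zeta_t$ when $[u,t]$ is a stretch. By (8), the weights now change by at most $C/(kh_k^d)$ in oscillation at iteration $k>u$.

Put $H=h_t^{-d}$. Fix $y$ and $|\alpha|\le n$, taking $y\in\Omega_m$ and $\alpha=0$ if $t$ is coarse. Number the individual sampling steps by $j$. Step $j$ belongs to iteration $k(j)$, uses weights $\theta_{(j)}$, and produces the state $X_j$. Let

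$$\phi_j(x)=h_t^{|\alpha|}\partial_y^\alpha w_{k(j)}(y,\lambda(x)).$$

Then $|\phi_j|\le CH$. Also $f_\theta(|\phi_j|)\le C$ for $\theta\in\Theta$, since $\lambda$ has density at most $e^{2B}$ under $f_\theta$. We claim that, with failure probability at most any prescribed negative power of $t$,

$$\Big|\sum_j\{\phi_j(X_j)-f_{\theta_{(j)}}(\phi_j)\}\Big|\le C(tH\log t)^{1/2}. \tag{9}$$

Iterations $k\le(t/H)^{1/2}$ contribute at most $C(tH)^{1/2}$. Divide the remaining steps into blocks of length $r=\lceil C_1\log t\rceil$. The first block and an incomplete last block contribute at most $CrH$.

Consider any other block, and condition on the history up to the beginning of the preceding block. Let $k$, $\theta$ and $x$ be the iteration, weights and state at that moment. Write $P=P_\theta$ and $f=f_\theta$, and number the steps of the two blocks $1,\dots,2r$. With $\eta=Cr/(kh_k^d)$, we have $\eta r\le1$ and

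$$|P_{\theta_{(j)}}-P|\le\eta(P+I),\qquad|f_{\theta_{(j)}}-f|\le\eta f .$$

Define $\overline P=P+\eta(P+I)=(1+2\eta)\widetilde P$. The Markov kernel $\widetilde P$ preserves $f$ and satisfies $\widetilde P\ge P/2$. By ($A_2$)(i), both $P^j(x,\cdot)$ and $\widetilde P^j(x,\cdot)$ are within $Ce^{-cj}$ of $f$ in total variation, uniformly in $x$. Choose $C_1$ so that $Ce^{-cr}\le t^{-3}$.

Every conditional transition kernel is at most $\overline P$. So the conditional law of $(X_1,\dots,X_{2r})$ is at most $(1+2\eta)^{2r}\le e^4$ times the law of the $\widetilde P$-chain started at $x$.

The conditional law $\mu_j$ of $X_j$ satisfies $|\mu_j-\mu_{j-1}P|\le\mu_{j-1}(\overline P-P)$. Induction gives

$$|\mu_j-P^j(x,\cdot)|\le\overline P^{\,j}(x,\cdot)-P^j(x,\cdot).$$

Thus, for $r<j\le2r$,

$$|\mu_j(\phi_j)-f(\phi_j)|\le\{(1+2\eta)^j-1\}f(|\phi_j|)+CHt^{-3}\le C\eta r .$$

Let $U$ be the contribution of the block to (9). Its conditional mean is at most $C\eta r^2$ in absolute value.

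For the stationary $\widetilde P$-chain and $i\le j$,

$$|\operatorname{Cov}(\phi_i(X_i),\phi_j(X_j))|\le Cf(|\phi_i|)He^{-c(j-i)}\le CHe^{-c(j-i)}.$$

Replacing $f_{\theta_{(j)}}$ by $f$ changes $U$ by at most $C\eta r\le C$. The domination of laws therefore bounds the conditional second moment of $U$ by $C(rH+t^{-3}r^2H^2)\le CrH$.

Summed over all blocks, the conditional means contribute at most $Cr^2\sum_{k\le t}1/(kh_k^d)\le Cr^2H$. After these means are subtracted, the odd blocks form martingale differences, and so do the even blocks. Each martingale has increments bounded by $CrH$ and total conditional variance at most $CtH$.

By Freedman's (1975) inequality, a martingale with increments bounded by $A$ and total conditional variance at most $V$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Ax)\}$. Since $H\le Ct^{bd}$ and $bd<1$, this proves (9).

For fine $t$, the sum in (9) is $Ct^3$-Lipschitz in $y$, so it suffices to control it on a grid of mesh $t^{-3}$. For coarse $t$, there are at most $CH$ centers. A union bound over these points, over $\alpha$ and over $u$ completes the proof. □

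**A.4. Proof of Theorem A.1.** Let $t_*$ be a sufficiently large constant. Let $\sigma$ be the least integer, at least $\max\{t_0,t_*\}$, such that the bound of Lemma A.2 holds for all $t>\sigma$. Then

$$P(\sigma>k)\le Ck^{-q},\qquad k\ge t_0. \tag{10}$$

The rest of the argument is deterministic. Consider a stretch $[u,t]$ with $u\ge\sigma$. In Lemmas A.3 and A.4, $\theta_t$ and $D_t$ refer to the candidate at the final time. All earlier values lie in $\Theta$. Since $\gamma_t\xi_t=\zeta_t-\zeta_{t-1}+\zeta_{t-1}/t$, the update reads

$$\theta_t-\zeta_t=\theta_{t-1}-\zeta_{t-1}+\gamma_t(S_tp_{t-1}-1)+\zeta_{t-1}/t. \tag{11}$$

Extend $\theta^\star$ to $\mathbb R^d$ by $\theta^\star(y)=\log\int_{[-1/2,1/2]^d}\omega(y+z/m)\,dz$. Its $C^s$ norm is at most $C$, and on $\Omega_m$ it has modulus $(B-1)\ell$.

Set $\bar u=u$ if $\theta_u$ is identically zero, and $\bar u=u^{1+1/T}$ otherwise.

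LEMMA A.3. *On such a stretch, $D_t\le C\{(\bar u/t)^T+\rho_t\}$.*

PROOF. *A preliminary bound.* Let $z_t=\theta_t-\zeta_t-\theta^\star$ on $\Omega_m$. After adding a constant to $z_{t-1}$, we have $|z_{t-1}+\log p_{t-1}|\le C\varepsilon_t\le1$, and so $|z_{t-1}|\le2B+1$. Because $\theta_{t-1}$ and $\theta^\star$ lie in $\Theta$,

$$|S_tp_{t-1}-p_{t-1}|\le C\ell(h_t)\le C/\log t.$$

Hence, up to an additive constant, (11) gives

$$z_t=z_{t-1}+\gamma_te^{-z_{t-1}}+O(1/(t\log t)).$$

On $[-2B-1,2B+1]$, the map $z\mapsto z+\gamma_te^{-z}$ has slope in $[0,1-c/t]$. Therefore $\operatorname{osc}(z_t)\le(1-c/t)\operatorname{osc}(z_{t-1})+C/(t\log t)$, and iteration yields

$$D_t\le C(u/t)^c+C/\log t. \tag{12}$$

*Linearization.* Take $\varphi\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,n$. Let $g_t$ be the convolution of $\theta^\star$ with $h_t^{-d}\varphi(\cdot/h_t)$. This function is used only in the proof. Taylor's formula gives

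$$\sup|g_t-\theta^\star|\le Ch_t^s,\qquad\|g_t\|_t\le C,\qquad\|g_t-g_{t-1}\|_t\le Ch_t^s/t .$$

For the last bound, use (6). Applying $h\,\partial_h$ to the mollifier replaces $\varphi$ by $-\operatorname{div}(y\varphi)$, whose moments of orders $0,\dots,n$ vanish, as do those of its derivatives.

Put $v_t=\theta_t-\zeta_t-g_t$, so that $D_t\le\|v_t\|_t+C\rho_t$. By (11), up to a constant,

$$v_t=(I-\gamma_tS_t)v_{t-1}+\gamma_tS_t(p_{t-1}+v_{t-1})+\zeta_{t-1}/t-(g_t-g_{t-1}).$$

We have $|\log p_{t-1}|\le D_{t-1}\le2B$. Expanding the exponential gives $\operatorname{osc}(p_{t-1}+v_{t-1})\le C(D_{t-1}^2+\rho_t)$. Lemma A.1 and (8) now yield

$$\|v_t\|_t\le e^{-\gamma_t+e_t}\|v_{t-1}\|_{t-1}+\frac Ct(D_{t-1}^2+\rho_t).$$

By (8), $\|\theta_u\|_u\le C\sum_{k\le u}\gamma_kh_k^{-d}\le Cu$. Thus $\|v_u\|_u\le C(\bar u/u)^T$ in both cases of the definition of $\bar u$.

The sequence $\rho_t$ is of order $t^{-\beta}$ times a fixed power of $\log t$. Since $T\ne\beta$, iterating the last display gives

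$$t^TD_t\le C(\bar u^T+t^T\rho_t)+C\sum_{k=u}^{t-1}\frac{D_k}{k}\,k^TD_k .$$

The running maximum of $\bar u^T+t^T\rho_t$ is bounded by a constant multiple of that quantity. Gronwall's inequality therefore gives

$$D_t\le C\{(\bar u/t)^T+\rho_t\}e^{C\Sigma_t},\qquad\Sigma_t=\sum_{k=u}^{t-1}D_k/k. \tag{13}$$

*Removing the exponential factor.* By (12), $\Sigma_t\le C+C\log(\log t/\log u)$. So $\Sigma_t\le C$ for $t\le\bar u+1$, and $e^{C\Sigma_t}\le C\{1+\log(t/\bar u)\}^C$ for $t>\bar u$. Inserting this in (13) and summing, we obtain

$$\Sigma_t\le C+C\sum_{k>\bar u}k^{-1}\{(\bar u/k)^T+\rho_k\}\{1+\log(k/\bar u)\}^C\le C .$$

A second use of (13) proves the lemma. □

LEMMA A.4. *On such a stretch, the candidate $\theta_t$ lies in $\Theta$ if $\theta_u=0$ or if $t\ge\bar u^2$.*

PROOF. We first find a function $\vartheta$ on $\Omega_m$, with modulus $(B-1)\ell$, such that

$$\operatorname{osc}(\theta_t-\vartheta)\le Ct^{-c}. \tag{14}$$

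Let $c_1\in(0,1]$ be a constant chosen below. If $t\ge\bar u^{1+c_1}$, Lemma A.3 gives (14) with $\vartheta=\theta^\star$.

It remains to treat $\theta_u=0$ and $t\le u^{1+c_1}$. Define the noiseless, unsmoothed sequence

$$\vartheta_u=0,\qquad\vartheta_k=\vartheta_{k-1}+\gamma_k(p_{\vartheta_{k-1}}-1).$$

Then $\theta^\star-\vartheta_k=G_k\circ\theta^\star$, where the functions $G_k$ are defined on the interval spanned by the values of $\theta^\star$. They satisfy $G_u(x)=x$ and $G_k=G_{k-1}-\gamma_k(e^{G_{k-1}}/Z_{k-1}-1)$, with $Z_{k-1}$ the normalizing constant of $p_{\vartheta_{k-1}}$. Differentiating,

$$G_k'=G_{k-1}'\,(1-\gamma_ke^{G_{k-1}}/Z_{k-1}). \tag{15}$$

By induction, $0\le G_k'\le1$ and $e^{-B}\le e^{G_k}/Z_k\le e^B$.

Thus both $\vartheta_k$ and $\theta^\star-\vartheta_k$ are 1-Lipschitz functions of $\theta^\star$. In particular, $\vartheta_k$ has modulus $(B-1)\ell$, and $|(S_k-I)p_{\vartheta_{k-1}}|\le Ch_k^{\min(s,1)}$.

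The map $\theta\mapsto p_\theta$ is Lipschitz on $\Theta$ with respect to $\operatorname{osc}$. By (11), the quantity $\Delta_k=\operatorname{osc}(\theta_k-\zeta_k-\vartheta_k)$ satisfies

$$\Delta_k\le(1+C/k)\Delta_{k-1}+Ck^{-1}(h_k^{\min(s,1)}+\varepsilon_k).$$

Hence

$$\operatorname{osc}(\theta_t-\vartheta_t)\le C(t/u)^Cu^{-c}. \tag{16}$$

Choosing $c_1$ small gives (14) with $\vartheta=\vartheta_t$.

Now take distinct $y,z\in\Omega_m$. If $|y-z|\ge t^{-4}$, then $Ct^{-c}\le\ell(|y-z|)$ for $t\ge t_*$, and (14) gives the inequality defining $\Theta$. If $|y-z|<t^{-4}$, then $m>t^4$, so $t$ is fine. In that case $|\theta_t|_1\le C\sum_{k\le t}\gamma_kh_k^{-d-1}\le Ct^2$, and therefore

$$|\theta_t(y)-\theta_t(z)|\le C|y-z|^{1/2}\le\ell(|y-z|).\qquad\square$$

PROOF OF THEOREM A.1. If $\sigma=t_0$, then $\theta_\sigma=0$, and Lemma A.4 shows that no restart ever occurs. Take $\tau=t_0$ and apply Lemma A.3.

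Otherwise take $\tau=\lceil\sigma^{2+2/T}\rceil$. By Lemma A.4, the first restart after $\sigma$, if there is one, occurs no later than $\tau$ and is the last. For $t>\tau$, apply Lemma A.3 to the stretch beginning at that restart, or at $\sigma$ if there is none. In either case $\bar u\le\tau$. For $t\le\tau$, use $D_t\le2B$.

The tail bound for $\tau$ follows from (10), in which $q$ is arbitrary. □

**A.5. Proof of Theorem A.2.** Let $h=(\log N/N)^{1/(2s+d)}$ and $\epsilon=c_0h^s$, with $c_0$ small. Inside the half $\{y_1<1/2\}$ of $\Omega$, place $J\asymp h^{-d}$ disjointly supported translates $\chi_j$ of a smooth bump rescaled to width $h$. Take $0\le\chi_j\le1$, with $\chi_j=1$ on a cube of side $h/2$. By the assumption on $m$, each such cube contains a cell.

Draw independent uniform signs $\iota_1,\dots,\iota_J$. Given these, draw independent signs $\varsigma_{jk}$, $1\le k\le M$, with mean $\iota_j\epsilon$. Set

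$$\psi(y,v)=1+\tfrac12\sum_j\chi_j(y)\,\varsigma_{j,\max\{1,\lceil Mv\rceil\}}.$$

Then $\omega=1+\frac12\sum_j\bar\varsigma_j\chi_j$, where $\bar\varsigma_j$ is the average over $k$. For large $M$, with probability at least $0.9$, all $j$ satisfy $|\bar\varsigma_j-\iota_j\epsilon|\le\epsilon/2$. On this event $\psi\in\Psi$, provided that $c_0$ is small. Moreover, an estimate with error below $\epsilon/5$ determines every $\iota_j$, by comparing a center in the flat part of bump $j$ with a center outside all bumps. It therefore suffices to show that the probability of finding all the $\iota_j$ tends to zero.

Each evaluation of $\psi$ reveals at most one $\varsigma_{jk}$. List the revealed signs of each group $j$ in order of discovery, and extend each list by fresh draws. Given $\iota$, these are independent i.i.d. sequences.

Given the observations, the $\iota_j$ are independent. The log odds of $\iota_j$ equal the sum of the revealed signs of group $j$, multiplied by $\log\{(1+\epsilon)/(1-\epsilon)\}\le3\epsilon$.

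Put $n_0=2N/J$. At least half of the groups have at most $n_0$ revealed signs. By Kolmogorov's inequality, with probability at least $8/9$, all partial sums of a given list up to length $n_0$ are at most $n_0\epsilon+3\sqrt{n_0}$ in absolute value. With probability tending to one, this holds for at least three quarters of the groups.

Since $n_0\epsilon^2\le Cc_0^2\log N$, at least $J/4$ groups then have log odds of absolute value at most

$$3\epsilon(n_0\epsilon+3\sqrt{n_0})\le\tfrac12\log J,$$

for small $c_0$ and large $N$. Every sign vector then has posterior probability at most $(1+J^{-1/2})^{-J/4}$, which tends to zero. □

**A.6. Proof of Theorem A.3.** The upper bound follows from Theorem A.1, applied with values $s<s^*$ for which $\beta\neq T$ and $\beta$ approaches $\beta^*$. In particular, almost surely $D_t\to0$ and there are finitely many restarts. We prove the three lower bounds in turn.

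*The noise term.* Fix $y\ne z$ and put

$$M_t=(th_t^d)^{1/2}\sum_{k=t+1}^{2t}\gamma_k\{\xi_k(y)-\xi_k(z)\}.$$

With exact sampling, the summands are martingale differences. Their normalized sizes tend uniformly to zero. Since $p_k\to1$ uniformly, the conditional variance of $\xi_k(y)-\xi_k(z)$ is asymptotic to $2\kappa^{-1}h_k^{-d}\int W^2$. By the martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1], $M_t$ has a nondegenerate normal limit. Hence $P(M_t\to0)=0$.

After the last restart,

$$\sum_{k=t+1}^{2t}\gamma_k\xi_k=\theta_{2t}-\theta_t-\sum_{k=t+1}^{2t}\gamma_kK_k(p_{k-1}-1),$$

and the right side has oscillation at most $C\max_{t\le k\le2t}D_k$. So the event $D_t=o((th_t^d)^{-1/2})$ forces $M_t\to0$, and has probability zero.

*The bias term.* Suppose that $bs^*<(1-bd)/2$. Take a noninteger $s'>s^*$ with $bs'<(1-bd)/2$, and choose $n>s'$ in Section A.2. Suppose that $D_t=O(h_t^{s'})$ with positive probability. Summing (11) from a time $u\ge\sigma$ after the last restart, and using (8) and Lemma A.2, we obtain on this event

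$$|\theta_t|_n\le|\theta_u|_n+Ch_t^{-n}\varepsilon_t+C\sum_{k=u+1}^tk^{-1}h_k^{-n}(D_{k-1}+\varepsilon_k)=O(h_t^{s'-n}).$$

Given a small step $z$, choose $t$ with $h_t\asymp|z|$. The $n$th differences of $\log\omega$ with step $z$ are then at most

$$2^nD_t+C|z|^n|\theta_t|_n=O(|z|^{s'}).$$

For noninteger $s'<n$, a continuous function on the torus or cube with this property is the restriction of a $C^{s'}$ function [Triebel (2006), Section 1.11]. This contradicts $s'>s^*$.

*The gain term.* Suppose that $T<\beta^*$, and choose $s<s^*$ with $T<\beta$. Work on the event $\sigma=t_0$, whose probability tends to one by (10). On this event there are no restarts, and $D_t\le C(t_0/t)^T$.

Take smooth probability densities $\phi_+$ and $\phi_-$, compactly supported in the interior of $\Omega$, such that $\theta^\star$ is larger by a fixed positive amount on the support of $\phi_+$ than on that of $\phi_-$. Constants may now depend on this choice. Put $\phi=\phi_+-\phi_-$ and

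$$d_t=\int\phi\,(\theta^\star-\theta_t+\zeta_t).$$

By (1), the adjoint of $K_t$ satisfies $\sup|K_t^*\phi-\phi|\le Ch_t$. Hence (11) gives

$$d_t=(1-\gamma_t)d_{t-1}+O\big(t^{-1}(h_tD_{t-1}+D_{t-1}^2+\varepsilon_t)\big).$$

Let $t_1=Mt_0$ for a fixed integer $M$. Summing the error terms, we find

$$\lim_{t\to\infty}\frac{d_t}{\prod_{k=t_1+1}^t(1-\gamma_k)}=d_{t_1}+O(M^{-2T})+o(1), \tag{17}$$

where $o(1)$ refers to $t_0\to\infty$.

By (16) with $u=t_0$, we have $d_{t_1}=\int\phi\,(G_{t_1}\circ\theta^\star)+o(1)$. Equation (15) first gives $G_k'\le C(t_0/k)^c$, and hence $|e^{G_k}/Z_k-1|\le C(t_0/k)^c$. Substituting this back into (15) gives $G_{t_1}'\ge cM^{-T}$. Thus $d_{t_1}\ge cM^{-T}-o(1)$.

Choose $M$ large, and then $t_0$ large, so that the limit in (17) is positive. The product in (17) is of order $t^{-T}$, while $|d_t|\le D_t+C\varepsilon_t$ and $\varepsilon_t=o(t^{-T})$. Therefore $\liminf_t t^TD_t>0$, which completes the proof. □
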